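# Linear Programming Queries in a Single Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan (1996) showed that, in a fixed dimension, linear programming queries on $n$ halfspaces reduce to halfspace range reporting. Take a reporting structure with preprocessing time $P(n)$, space $S(n)$ and query time $Q(n,k)$, where $P(n)/n$, $S(n)/n$ and $Q(n,k)/n^{\varepsilon}$ are nondecreasing for some $\varepsilon>0$. It yields a randomized structure with $O(P(n))$ preprocessing time and $O(S(n))$ space that, with high probability, answers every linear programming query in $O(Q(n,O(\log n)))$ time. We give a simpler proof of this theorem. The query algorithm is one loop over the prefixes of a random ordering, and a short counting argument bounds its cost. There is no recursion, no recurrence to solve, and no sampling rate to tune.

## 1 Introduction

A linear program with $n$ constraints and a constant number $d$ of variables can be solved in $O(n)$ time [Meg84, Sei91, Cla95]. When many programs share their constraints, one hopes to do better after preprocessing. For a set $H$ of $n$ closed halfspaces in $\mathbb{R}^d$, a *linear programming (LP) query* is the following task:

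> The input is a linear function $w$ and a flat $f$ of any dimension. Minimize $w$ over $f\cap\bigcap H$, or report that the program is infeasible or unbounded.

Matoušek [Mat93] reduced such queries to halfspace emptiness by multidimensional parametric search. Chan [Cha96] replaced parametric search by Clarkson's sampling algorithm [Cla95]. He obtained a black-box reduction to halfspace range reporting that loses only constant factors, provided that the query time of the reporting structure grows at least like a power of $n$. Ramos [Ram00] generalized this approach to get deterministic structures, and also polylogarithmic query time at large space. A later reduction to membership queries [Cha04, CHJ22] rests on a general technique for implicit LP-type problems. It bounds the expected time of an individual query, and it adds a logarithmic factor to a linear space bound.

Our subject is the main theorem of [Cha96], which bounds the time of all queries at once. The simplest earlier proof that we know is the original one. Its algorithm calls itself up to $d+1$ times on a sample of size $n/b$, passing down a growing set of extra constraints. This leads to a recurrence in two parameters and a call tree of size exponential in its depth. The constant $b$ is then made large enough, in terms of $d$ and $\varepsilon$, to overcome that growth.

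We use the following rule instead. Order $H$ at random, and consider the prefixes of lengths about $1,2,4,\dots,n$. *Solve the program on the constraints collected so far, find the shortest prefix that the solution violates, collect all violated constraints of that prefix, and repeat.* Because nothing is discarded, the solution only moves forward, and a single basis of $d$ constraints limits the activity on all prefixes together. The prefix of length $\lceil n/2^j\rceil$ turns out to be examined at most $(j+2)^d$ times, and the theorem follows by summing a convergent series.

Several ingredients are borrowed. Nested random samples equipped with reporting structures come from [Cha96], and Claim 1 below is the usual $\varepsilon$-net argument [HW87]. The observation that a batch of violated constraints contains a basis constraint is Clarkson's. Claim 2 is an analogue, for batches, of the bound on the recursion depth in Seidel's algorithm and its relatives [Sei91, SW92]; the closest version we know is Har-Peled's [Har16, Lemmas 2.8 and 2.9]. Preferring the earliest violated constraints recalls Bland's rule [Bla77]. Our contribution is the loop and the count that lets it replace the recursion.

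Section 2 fixes conventions, Section 3 proves the theorem, and Section 4 compares the two proofs.

## 2 Preliminaries on halfspaces and optima

We work in the real RAM, with $d$ constant, $n\ge2$, and logarithms to base 2. Halfspaces may be in any position and may be repeated. A point $p$ *violates* a halfspace $h$ if $p\notin h$. We use *halfspace range reporting* in its dual form: preprocess $n$ halfspaces so as to list those violated by a query point. We write $Q(n,k)\ge 1$ for a bound on the time of a query with at most $k$ answers.

We need two textbook facts [Mat02, Sections 1.3 and 6.1].

* **Helly's theorem.** If finitely many convex sets in $\mathbb{R}^d$ have no common point, then some $d+1$ or fewer of them have no common point.
* **Arrangements.** An arrangement of $n$ hyperplanes in $\mathbb{R}^d$ has $O(n^d)$ faces. Hence, as $p$ ranges over $\mathbb{R}^d$, the set of halfspaces of $H$ violated by $p$ takes only $O(n^d)$ values.

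Fix a query $(w,f)$. To break ties, write $x\prec y$ if $w(x)<w(y)$, or if $w(x)=w(y)$ and $\|x\|<\|y\|$. For a finite set $A$ of halfspaces, let $F(A)=f\cap\bigcap A$, and call $A$ *bounding* if $w$ is bounded below on $F(A)$. If $A$ is bounding and $F(A)\neq\emptyset$, then one point of $F(A)$ precedes all others, namely the minimizer of $w$ nearest the origin. We call it $\mathrm{opt}(A)$.

This point can be found by brute force in time polynomial in $|A|$. It is the point nearest the origin in the affine hull of the smallest face of $F(A)$ containing it, and that hull is cut out of $f$ by at most $d$ boundary hyperplanes. So we compute the nearest point of each such flat and take the first, under $\prec$, that lies in $F(A)$. If there is none, $F(A)$ is empty.

We also need the familiar existence of a *basis*.

**Observation 2.1** *If $v=\mathrm{opt}(A)$, there is a set $B\subseteq A$ with $|B|\le d$ such that every $x\in f$ with $x\prec v$ violates a member of $B$.*

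**Proof:** The convex set $\{x\in f: x\prec v\}$ and the members of $A$ have no common point. Apply Helly's theorem. The subfamily it gives must include the first set, because all the others contain $v$. □

## 3 A one-loop algorithm for LP queries

**Theorem 3.1 (Chan [Cha96])** *Let a halfspace range reporting structure have preprocessing time $P(n)$, space $S(n)$ and query time $Q(n,k)$. Assume that $P(n)/n$, $S(n)/n$ and $Q(n,k)/n^\varepsilon$ are nondecreasing in $n$, for a constant $\varepsilon>0$. Then $n$ halfspaces can be preprocessed, in $O(P(n))$ time and $O(S(n))$ space, into a randomized structure that answers every LP query correctly. With probability $1-O(1/n)$ over the preprocessing, the maximum time of a query is $O(Q(n,(d+2)\log n))$.*

**Proof:** Put $H$ in uniformly random order. Let $m=\lceil\log n\rceil$, and for $0\le j\le m$ let $H_j$ be the prefix of length $\lceil n/2^j\rceil\le 2n/2^j$. Thus
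$$H=H_0\supset H_1\supset\dots\supset H_m,\qquad |H_m|=1 .$$
Build a reporting structure for each prefix. The lengths sum to at most $4n$, so the preprocessing time is $O(P(n))$ and the space is $O(S(n))$.

To *test* a point against $H_j$ is to make one reporting query on $H_j$. The algorithm starts from a bounding set $A$ of polylogarithmic size. If a lower bound $c$ on $w$ is known, the single halfspace $\{w\ge c\}$ will do. The last paragraph of the proof supplies $A$ in general.

> **Algorithm** Query$(w,f,A)$
>
> [For a bounding set $A$, return $\mathrm{opt}(A\cup H)$, or report that $F(A\cup H)=\emptyset$.]
>
> 1. while $F(A)\ne\emptyset$ do
> 2. &emsp; $v\leftarrow\mathrm{opt}(A)$
> 3. &emsp; test $v$ against $H_m,H_{m-1},\dots,H_0$, stopping at the first prefix it violates
> 4. &emsp; if $v$ violates no prefix then return $v$
> 5. &emsp; add to $A$ all halfspaces of that prefix that $v$ violates
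> 6. return "infeasible"

**Proof of Correctness.** The set $A$ gains only halfspaces of $H$. So if $F(A)$ becomes empty, the program is infeasible, and if $\mathrm{opt}(A)$ violates nothing in $H$, it is the answer. Each execution of line 5 adds a new halfspace, so the loop ends.

**Analysis of Query Time.** Let $k=(d+2)\log n$. We first show that tests have few answers.

**Claim 1** *With probability $1-O(1/n)$, the following holds for all $j<m$: every point that violates nothing in $H_{j+1}$ violates at most $k$ halfspaces of $H_j$.*

Fix $j$ and one of the $O(n^d)$ possible sets $X\subseteq H$ of violated halfspaces. Given the set $H_j$, the set $H_{j+1}$ is a uniformly random subset containing at least half of it. So it misses $r$ specified elements of $H_j$ with probability at most $2^{-r}$. The probability that $|X\cap H_j|>k$ and $X\cap H_{j+1}=\emptyset$ is therefore at most $2^{-k}=n^{-d-2}$. Summing over $X$ and $j$ proves the claim.

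Assume from now on that this event holds. By the order of the tests in line 3, every test of every query has at most $k$ answers. It remains to count the tests.

Call an iteration of the loop a *round*, and let $v_t$ be the point of round $t$. Since $A$ grows and each new batch excludes the current point,
$$v_1\prec v_2\prec v_3\prec\cdots .$$
A round that takes its halfspaces from $H_j$ has *index* $j$. It is *live* from its end until some later round takes halfspaces from a longer prefix, that is, has a smaller index.

**Claim 2** *At the start of any round, at most $d$ rounds are live.*

Consider the start of round $t$, and let $B\subseteq A$ be a basis for $v_t$, as in Observation 2.1. Let $s$ be a live round, of index $j$. Since $v_s\prec v_t$, the point $v_s$ violates some $h\in B$. So $h$ was not in $A$ when round $s$ began, and it was added in one of the rounds $s,\dots,t-1$. As $s$ is live, all these rounds took their halfspaces from within $H_j$. But round $s$ added every halfspace of $H_j$ that $v_s$ violates, so $h$ was added in round $s$ itself. Thus every live round added a member of $B$. No halfspace is added twice, and the claim follows.

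**Claim 3** *The prefix $H_j$ is tested at most $(j+2)^d$ times.*

Let $M_t$ be the multiset of indices of the rounds live at the start of round $t$. These multisets are all different. Indeed, for $t<t'$, let $i$ be the smallest index among the rounds $t,\dots,t'-1$. During these rounds no round of index $i$ ceases to be live, and at least one becomes live. So $i$ occurs more often in $M_{t'}$ than in $M_t$.

If round $t$ tests $H_j$ and is not the last round, then its index is at most $j$. By Claim 2 and the definition of live, $M_{t+1}$ is then a nonempty multiset of at most $d$ numbers from $\{0,\dots,j\}$. Padding with blanks to length $d$ shows that there are at most $(j+2)^d-1$ such multisets. Counting the last round as well proves the claim.

The growth condition on $Q$ now bounds the cost of all tests by
$$\sum_{j=0}^m (j+2)^d\,Q(|H_j|,k)\;\le\;Q(n,k)\sum_{j\ge0}(j+2)^d\,2^{(1-j)\varepsilon}\;=\;O(Q(n,k)).$$
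Every round tests $H_m$, so there are $O(\log^d n)$ rounds, and they add $O(\log^{d+1}n)$ halfspaces to $A$. All remaining work therefore takes $\log^{O(1)}n$ time. This is $O(Q(n,k))$, because $Q(n,k)\ge n^\varepsilon Q(1,k)\ge n^\varepsilon$.

**Unbounded Objectives.** The same algorithm finds the starting set. If $w=0$, take $A=\emptyset$. Otherwise, let $f^\circ$ and $H^\circ$ be obtained by translating $f$ and the boundary of each halfspace to pass through the origin. During preprocessing we build a second copy of the structure, for $H^\circ$. On it we run Query$(w,f^\circ,\{\{w\ge-1\}\})$. The origin is feasible, so this returns a point $u$ with $w(u)\le0$.

* If $w(u)<0$, then $w$ decreases without limit from any feasible point in the direction $u$. The original program is unbounded unless it is infeasible, and a query with $w=0$ tells which.
* If $w(u)=0$, let $A\subseteq H$ consist of the $O(\log^{d+1}n)$ halfspaces whose translates were collected. The cone $f^\circ\cap\bigcap A^\circ$ has no point with $-1\le w<0$, and hence, by scaling, none with $w<0$. If $F(A)$ is nonempty, this is its recession cone. So $A$ is bounding, and we call Query$(w,f,A)$.

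A query thus runs the loop at most twice, and Claim 1 holds for both copies with probability $1-O(1/n)$. □

The count in Claim 3 does not depend on $Q$, so it also applies when the growth condition fails.

**Corollary 3.2** *Keep the assumptions on $P$ and $S$, but assume only that $Q(n,k)$ is nondecreasing in $n$. Then, with probability $1-O(1/n)$, the same structure answers every LP query in time*
$$O\big(Q(n,(d+2)\log n)\,\log^{d+1}n\big)+\log^{O(1)}n .$$

**Proof:** There are $O\big(\sum_{j\le m}(j+2)^d\big)=O(\log^{d+1}n)$ tests, and the remaining work is as before. □

**Remarks:**

1. Randomness enters only through Claim 1. Claims 2 and 3 hold for every ordering of $H$.

2. By Corollary 3.2, a reporting structure with $Q(n,k)=O(\log n+k)$, and with $P(n)/n$ and $S(n)/n$ nondecreasing, gives polylogarithmic LP query time with high probability. Chan notes that his method does not reach this range [Cha96, Section 3, Remark 3]. Polylogarithmic bounds are known by other means [Mat93, Ram00], and we claim no improvement on them.

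## 4 Discussion

Both proofs use the fact that a basis has only $d$ constraints. The recursive algorithm forgets what an inner call collected once that call returns. Its analysis therefore grants a fresh allowance of $d$ batches at each depth, and allows $(d+1)^{j+1}$ tests of the sample at depth $j$. The samples must shrink quickly to pay for this.

The loop keeps everything, and Claim 2 shows that all depths then share one allowance of $d$. The number of tests becomes polynomial in $j$, so any geometric decay of their cost is enough. This is why plain halving works for every $d$ and $\varepsilon$, and why the working set stays small enough for brute force.
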